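# Freezing the Variance: Elementary Asymptotics for Label-Efficient Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive importance sampling makes it possible to evaluate a classifier from few labels, even when one class is very rare. Marchant and Rubinstein justify the method by proving strong consistency and a central limit theorem whose limiting covariance may be random. Their proofs rest on general limit theorems for martingales. This paper proves both results at full strength without any martingale limit theorem or maximal inequality. For the central limit theorem, we set aside the first √N samples, freeze the conditional variance at that time, and compare two products of numbers in the unit disc. The comparison is a telescoping sum, and the remaining estimates hold along each sample path.

## 1 Introduction

Labels are often the most expensive part of evaluating a machine learning system. When the class of interest is rare, most of a uniformly drawn test set says little about precision or recall. It pays to choose items selectively and to revise the choice as labels arrive. The price is that the samples become dependent, so the classical limit theorems no longer apply.

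Marchant and Rubinstein [12] analyze such a procedure, based on *adaptive importance sampling* (AIS). Their main result consists of strong consistency and a central limit theorem (CLT) for a broad family of performance measures. Consistency is deduced from a strong law for martingales [7]. The CLT is deduced from a theorem of Delyon and Portier [5], which is deduced in turn from the martingale CLT of Hall and Heyde [8, Corollary 3.1]. The reductions are short, and the work lies in the theorems at the end of these chains.

This route discards useful information. The hypothesis is that the conditional covariances converge term by term, whereas the martingale CLT uses only the convergence of their averages. Under the stronger hypothesis, all late increments have nearly the same conditional variance, and that variance can be read off early.

In this paper, we turn that observation into a direct proof. After √N steps we fix a single Gaussian characteristic function and compare every remaining step with it, as one would for independent summands. Every factor has modulus at most one. There is consequently no compensating product to control, no sum of squared increments to analyze, and no uniform integrability to check. A random limiting covariance costs no more than a constant one. Consistency follows from Rajchman's classical argument along the squares [14], and it also disposes of the first √N steps.

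Appendices A–C contain the entire proof. Beyond basic integration, conditional expectation and Taylor's formula, they use only Lévy's continuity theorem and Slutsky's lemma.

## 2 Preliminaries

Section 2.1 recalls the setting of [12], and Section 2.2 records the two properties of the estimation error that we need. Section 2.3 shows by example what a proof at full strength has to cover.

### 2.1 Problem formulation

Let $p(x,y)=p(x)p(y|x)$ be the joint distribution of an input and its label. Densities in $x$ are taken with respect to a fixed σ-finite measure, so finite test pools are included. We write $\|\cdot\|$ for the Euclidean norm.

**Definition 1 (Generalized measure [12]).** Let $\ell(x,y)\in\mathbb R^d$ be a measurable loss with $\|\ell\|\le U<\infty$, and let $R=\mathbb E_p[\ell(X,Y)]$. Let $g:\mathbb R^d\to\mathbb R^m$ be continuous, and differentiable at $R$ with Jacobian $J$. The associated *generalized measure* is $G=g(R)$.

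Samples are drawn sequentially. Put $\mathcal F_j=\sigma((X_1,Y_1),\dots,(X_j,Y_j))$ and $\mathbb E_j=\mathbb E[\,\cdot\,|\mathcal F_j]$. Given $\mathcal F_{j-1}$, the pair $(X_j,Y_j)$ has distribution $q_{j-1}(x)p(y|x)$. The *proposal* $q_{j-1}$ may depend on the history in any measurable way, which covers every allocation of samples to stages.

**Definition 2 (AIS estimator).** With importance weights $W_j=p(X_j)/q_{j-1}(X_j)$, set
$$
\hat R_N=\frac1N\sum_{j=1}^N W_j\,\ell(X_j,Y_j),\qquad \hat G_N=g(\hat R_N).
$$

Throughout we assume the *support condition* of [12]: for every $j\ge0$, the proposal satisfies $q_j(x)>0$ wherever $\|\ell(x,y)\|\,p(x,y)\ne0$.

### 2.2 Error increments

Write
$$
\Delta_j=W_j\,\ell(X_j,Y_j)-R,\qquad Z_N=\sum_{j=1}^N\Delta_j=N(\hat R_N-R).
$$
Each $\Delta_j$ is integrable, since $\mathbb E_{j-1}W_j\le1$. We will use only the following facts:
$$
\mathbb E_{j-1}\Delta_j=0,\qquad \|\Delta_j\|\le U(W_j+1). \tag{1}
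$$
The first holds because $\mathbb E_{j-1}[W_j\ell(X_j,Y_j)]$ is the integral of $\ell(x,y)p(x,y)$ over $\{q_{j-1}(x)>0\}$, which equals $R$ by the support condition. The second holds because $\|R\|\le U$.

**Remark 1 (Support condition).** In [12] the support condition is stated with the consistency theorem and is implicit in the CLT, whose proof treats $Z_N$ as a martingale. It cannot be dropped. If $p(x)$ is uniform on $\{0,1\}$, $\ell\equiv1$, and every proposal is the point mass at $0$, then $\hat R_N=1/2$ for all $N$ while $R=1$.

### 2.3 Inadequacy of unconditional moments

The hypotheses below bound conditional moments along each sample path. The bound may depend on the path and need not be integrable.

**Example 1 (Random covariance).** Let $p(x)$ be uniform on $\{0,1\}$, let $p(y|x)$ be uniform on $(0,1)$, and let $\ell\equiv1$. Take $q_0=p$, and $q_j(1)=Y_1$ for all $j\ge1$. The weights are bounded on each path, and for $j\ge2$,
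$$
\mathbb E_{j-1}\Delta_j^2=\frac{1}{4Y_1(1-Y_1)}-1 .
$$
Thus the conditional variances converge to a finite random limit, although $\mathbb E\Delta_j^2=\infty$.

We therefore assume neither that $Z_N$ is square integrable nor that the limiting covariance is constant. Conditional moments are understood in the usual extended sense. When they are a.s. finite, the ordinary rules apply on each $\mathcal F_{j-1}$-event where they are bounded, and hence almost surely.

## 3 A direct approach to the limit theorems

### 3.1 Asymptotic analysis

The following statements are Theorems 1 and 2 of [12]. The proof of the first in [12] treats the supremum in (2) as bounded by a constant. We allow it to be random. Our proof, in Appendix A, needs only the orthogonality of the increments.

**Theorem 1 (Consistency).** *Assume the support condition and*
$$
\sup_{j\ge1}\mathbb E_{j-1}W_j^2<\infty\quad\text{a.s.} \tag{2}
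$$
*Then $\hat R_N\to R$ and $\hat G_N\to G$ almost surely.*

For a random covariance $\Sigma$, the law $\mathcal N(0,\Sigma)$ is the normal mixture with characteristic function $t\mapsto\mathbb E\exp(-t^\intercal\Sigma t/2)$. It is the ordinary normal law when $\Sigma$ is constant. Singular covariances are allowed.

**Theorem 2 (CLT).** *Assume the support condition and*
$$
V_j:=\mathbb E_{j-1}[\Delta_j\Delta_j^\intercal]\to V_\infty\quad\text{a.s.} \tag{3}
$$
*for an a.s. finite random positive semidefinite matrix $V_\infty$. Assume also that, for some $\eta>0$,*
$$
\sup_{j\ge1}\mathbb E_{j-1}W_j^{2+\eta}<\infty\quad\text{a.s.} \tag{4}
$$
*Then $\sqrt N(\hat G_N-G)$ converges in distribution to $\mathcal N(0,\Sigma)$, where $\Sigma=JV_\infty J^\intercal$.*

The proof, in Appendix C, is one application of the inequality we state next.

### 3.2 Comparing products

The textbook proof of the CLT for independent summands uses the bound $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$ for numbers in the unit disc [2, Section 27]. Appendix B proves the following version for dependent factors.

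**Lemma 1 (Product comparison).** *Fix integers $0\le k<N$. Let $c$ be $\mathcal F_k$-measurable and let $z_j$ be $\mathcal F_j$-measurable for $k<j\le N$, all complex-valued with modulus at most one. Then*
$$
\Big|\mathbb E\big[z_{k+1}\cdots z_N-c^{N-k}\big]\Big|\le3\,\mathbb E\min(A,1),
\qquad\text{where } A=\sum_{j=k+1}^N|\mathbb E_{j-1}z_j-c| .
$$

Two features of the lemma meet the difficulties in Example 1. The target $c$ may be random, provided it is known at time $k$. The error enters only through $\min(A,1)$, so it is enough to show that $A$ is small path by path.

### 3.3 Practicalities

We note two by-products of the argument. Neither is needed for the theorems above.

#### 3.3.1 Unbounded losses

Boundedness of $\ell$ serves only to make $\Delta_j$ integrable and to transfer moment bounds from $W_j$ to $\Delta_j$. The proofs therefore apply to any $p$-integrable loss if $W_j$ is replaced by $W_j\|\ell(X_j,Y_j)\|$ in (2) and (4). This is the form of the moment hypothesis in [5, Theorem 1], so that theorem is recovered as well.

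#### 3.3.2 Approximate confidence regions

When $\Sigma$ is random, a confidence region requires convergence of the error jointly with $\Sigma$. This is usually obtained from the theory of stable convergence [1, 8]. Appendix D obtains it by inserting one extra factor in Lemma 1.

**Proposition 1 (Studentization).** *Under the assumptions of Theorem 2, suppose that $\Sigma$ is a.s. invertible and that $\hat\Sigma_N\to\Sigma$ in probability. Then*
$$
N(\hat G_N-G)^\intercal\,\hat\Sigma_N^{-1}(\hat G_N-G)\Rightarrow\chi^2_m,
$$
*where the left side is set to zero if $\hat\Sigma_N$ is singular.*

## 4 Related work

The earlier proofs closest to ours are characteristic-function proofs of the martingale CLT. They can be grouped by the auxiliary product they introduce. Let $\xi_j$ denote the normalized scalar increments.

McLeish [13] works with $\prod(1+i\xi_j)$. Hall and Heyde [8, Section 3.2] treat random limiting variances by this method, and theirs is the proof on which [5] and [12] depend. The product has modulus at least one, so it must be stopped and shown to be uniformly integrable. One must also identify its weak $L^1$ limit, bound the remainder in a logarithmic expansion, and pass from conditional variances to $\sum\xi_j^2$.

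Volný [15, Theorem 2] gives a compact version of that argument. It approximates the limiting variance by a variable known at an early time, as we do. To apply it here, one would still have to localize to square-integrable increments, and then verify conditions on $\max|\xi_j|$, on $\sum\xi_j^2$, and on the conditional mean of McLeish's product. None of these quantities occurs in our proof.

Brown [3] and Billingsley [2, Theorem 35.12] multiply $\exp(i\sum\xi_j)$ by the compensator $\exp(\frac12\sum\mathbb E_{j-1}\xi_j^2)$, which is kept bounded by truncation. Jakubowski's principle of conditioning [10] instead divides by $\prod\mathbb E_{j-1}e^{i\xi_j}$, which must be kept away from zero. An inequality of the latter kind [6, Lemma A.4] is the nearest relative of Lemma 1 known to us. In their basic forms these arguments give a constant limiting variance. A random limit calls for a further conditioning step and the removal of the truncation level. Lemma 1 involves no compensator, no division and no adjustable level.

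The individual devices we use are classical. Replacing one term at a time goes back to Lindeberg [11], and truncation by a rule depending on the past appears in the proofs just described. Discarding an initial block is standard in work on stable convergence [1, 9]. Appendix A is Rajchman's proof for uncorrelated variables [14] (see also [4, Theorem 5.1.2]), preceded by a truncation. Our contribution is to combine these devices through Lemma 1, so that the compensating product is not needed.

The saving comes from using the termwise convergence in (3). The general martingale CLTs also cover triangular arrays in which only the summed variances converge, and we do not claim to reprove them.

## 5 Conclusion

We have given a self-contained proof of the consistency theorem and CLT of Marchant and Rubinstein. It covers random moment bounds, random and singular limiting covariances, and measures differentiable only at the true risk. Consistency takes one second-moment estimate. The CLT takes one telescoping sum and one Taylor estimate, once the conditional variance has been frozen at time √N.

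## A Proof of Theorem 1

Fix $K\in\mathbb N$ and let $\Delta_j'=\Delta_j\mathbf 1\{\mathbb E_{j-1}\|\Delta_j\|^2\le K^2\}$. The indicator is $\mathcal F_{j-1}$-measurable, so $\mathbb E\|\Delta_j'\|^2\le K^2$ and $\mathbb E_{j-1}\Delta'_j=0$. In particular, the $\Delta_j'$ are orthogonal in $L^2$. Put
$$
B_n=\Big\|\sum_{j\le n^2}\Delta_j'\Big\|+\sum_{n^2<j<(n+1)^2}\|\Delta_j'\| .
$$
The first term has $L^2$ norm at most $nK$ by orthogonality. The second has $2n$ summands, so its $L^2$ norm is at most $2nK$. Hence
$$
\mathbb E\sum_{n\ge1}\Big(\frac{B_n}{n^2}\Big)^2\le\sum_{n\ge1}\frac{9K^2}{n^2}<\infty ,
$$
and $B_n/n^2\to0$ a.s.

On the event $\{\sup_j\mathbb E_{j-1}\|\Delta_j\|^2\le K^2\}$ no increment is altered, so $\|Z_N\|/N\le B_n/n^2$ for $n=\lfloor\sqrt N\rfloor$. By (1) and (2), the union of these events over $K$ has probability one. Thus $\hat R_N-R=Z_N/N\to0$ a.s., and $\hat G_N\to G$ a.s. by continuity of $g$. ∎

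## B Proof of Lemma 1

Let $A_j=\sum_{l=k+1}^j|\mathbb E_{l-1}z_l-c|$. Define $z_j'=z_j$ if $A_j\le1$, and $z_j'=c$ otherwise. Since $A_j$ is $\mathcal F_{j-1}$-measurable and increases from $A_k=0$ to $A_N=A$,
$$
\sum_{j=k+1}^N|\mathbb E_{j-1}z_j'-c|=\sum_{j=k+1}^N(A_j-A_{j-1})\mathbf 1\{A_j\le1\}\le\min(A,1).
$$
In the telescoping identity
$$
z'_{k+1}\cdots z'_N-c^{N-k}=\sum_{j=k+1}^N z'_{k+1}\cdots z'_{j-1}\,c^{N-j}\,(z_j'-c), \tag{5}
$$
the coefficient of $z'_j-c$ is $\mathcal F_{j-1}$-measurable and has modulus at most one. Conditioning the $j$-th term on $\mathcal F_{j-1}$ shows that the expectation of (5) has modulus at most $\mathbb E\min(A,1)$.

The primed and unprimed products agree unless $A>1$. Removing the primes therefore changes the expectation by at most $2\,\mathbb P(A>1)\le2\,\mathbb E\min(A,1)$. ∎

## C Proof of Theorem 2

Since $w^r\le1+w^s$ for $w\ge0$ and $0<r\le s$, we may assume $\eta\le1$, and Theorem 1 applies. Fix $u\in\mathbb R^d$. By (1), (3) and (4), almost surely
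$$
v_j:=u^\intercal V_ju\to v:=u^\intercal V_\infty u,\qquad M:=\sup_j\mathbb E_{j-1}|u^\intercal\Delta_j|^{2+\eta}<\infty .
$$
For $N\ge2$ we apply Lemma 1 with
$$
k=\lfloor\sqrt N\rfloor,\qquad z_j=e^{iu^\intercal\Delta_j/\sqrt N},\qquad c=e^{-v_k/(2N)} .
$$
Taylor's formula gives $|e^{ix}-1-ix+x^2/2|\le\min(x^2,|x|^3)\le|x|^{2+\eta}$ for real $x$, and $|e^{-x}-1+x|\le x^2/2$ for $x\ge0$. As $\mathbb E_{j-1}\Delta_j=0$, it follows that
$$
\Big|\mathbb E_{j-1}z_j-1+\frac{v_j}{2N}\Big|\le\frac{M}{N^{1+\eta/2}},\qquad
\Big|c-1+\frac{v_k}{2N}\Big|\le\frac{v_k^2}{8N^2}.
$$
Summing over $k<j\le N$, we obtain
$$
A\le\frac{M}{N^{\eta/2}}+\frac12\sup_{j>k}|v_j-v_k|+\frac{v_k^2}{8N}\to0\quad\text{a.s. as }N\to\infty .
$$
Lemma 1 and bounded convergence now give
$$
\mathbb E\big[e^{iu^\intercal(Z_N-Z_k)/\sqrt N}-c^{N-k}\big]\to0. \tag{6}
$$
Almost surely $c^{N-k}\to e^{-v/2}$, and $\|Z_k\|/\sqrt N\le\|Z_k\|/k\to0$ by Theorem 1. So, by bounded convergence again,
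$$
\mathbb E\,e^{iu^\intercal Z_N/\sqrt N}\to\mathbb E\,e^{-u^\intercal V_\infty u/2}.
$$
The limit is the characteristic function of $V_\infty^{1/2}\zeta$, where $\zeta\sim\mathcal N(0,I_d)$ is independent of $V_\infty$. Lévy's continuity theorem yields $Z_N/\sqrt N\Rightarrow V_\infty^{1/2}\zeta$.

It remains to apply $g$, which is the usual delta-method step. Differentiability at $R$ means that $g(R+h)=G+Jh+\|h\|\rho(h)$, with $\rho(h)\to\rho(0)=0$ as $h\to0$. Hence
$$
\sqrt N(\hat G_N-G)=J\frac{Z_N}{\sqrt N}+\frac{\|Z_N\|}{\sqrt N}\,\rho\Big(\frac{Z_N}{N}\Big). \tag{7}
$$
Since $\rho(Z_N/N)\to0$ a.s., Slutsky's lemma shows that (7) converges in distribution to $JV_\infty^{1/2}\zeta$, whose law is $\mathcal N(0,\Sigma)$. ∎

## D Proof of Proposition 1

The proof of Lemma 1 is unchanged if (5) is multiplied by an $\mathcal F_k$-measurable factor of modulus at most one. For a real $d\times d$ matrix $T$, we may therefore insert $e^{i\operatorname{tr}(TV_k)}$ inside the expectation in (6). This factor converges a.s. to $e^{i\operatorname{tr}(TV_\infty)}$, so
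$$
\mathbb E\,e^{i\operatorname{tr}(TV_\infty)+iu^\intercal Z_N/\sqrt N}\to\mathbb E\,e^{i\operatorname{tr}(TV_\infty)-u^\intercal V_\infty u/2}.
$$
By Lévy's continuity theorem, $(Z_N/\sqrt N,V_\infty)\Rightarrow(V_\infty^{1/2}\zeta,V_\infty)$. Then (7) and Slutsky's lemma give
$$
\big(\sqrt N(\hat G_N-G),\ \hat\Sigma_N\big)\Rightarrow\big(JV_\infty^{1/2}\zeta,\ \Sigma\big).
$$
The map $(a,S)\mapsto a^\intercal S^{-1}a$ is continuous wherever $S$ is invertible, so the continuous mapping theorem applies. Given $V_\infty$, the vector $JV_\infty^{1/2}\zeta$ is centered normal with covariance $\Sigma$. The limiting quadratic form is therefore $\chi^2_m$. ∎
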